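# Sensor Scheduling for Two-State Hiding Targets: the Exact Range of Discounted Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the restless bandit model of Niño-Mora and Villar in which an imperfect sensor hunts a target that moves between a hidden and an exposed state and reacts to being searched. We assume only that the transition probabilities, the misdetection probability and the discount factor lie strictly between 0 and 1. The target may react in either direction, and its motion may be positively or negatively correlated under each action. For every such discount factor, the marginal productivity index is continuous and strictly increasing, and it determines the optimal single-site actions at all nonnegative search charges. When all real charges are allowed, the problem is indexable if and only if the discount factor is at most a critical value, which we give in closed form. The proofs rest on a threshold theorem for discounted control with two arbitrary positive 2×2 matrices. Two examples show that the previously announced lower bound on the critical value, and the announced partial conservation laws below it, can both fail.

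**Key words:** Smart targets; Sensor scheduling; Partially observed Markov decision process; Threshold policy; Whittle index; Real-state restless bandits.

## 1 Introduction

### 1.1 Background and Motivation

A search that misses its target may change the target's behaviour. A scheduler with few sensors must therefore decide both where to look and when to leave a site alone. Niño-Mora and Villar [9] modelled this as a multi-armed restless bandit problem (MARBP) and proposed ranking the sites by Whittle's index [11]. The index exists only if each single-site problem is *indexable*.

Their main result [9, Theorem 14] concerns targets whose motion is positively correlated and which tend to hide when searched. It states that the single-site problem satisfies partial conservation laws (PCLs), and hence is indexable, for discount factors below a critical value $\beta^*$. This value is defined through infinite series, and an explicit lower bound on it is asserted. The proofs are deferred, and continuity of the index is left open.

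Several related models have since been analysed. The PCL method for real states is developed in [7, 8]. Dance and Silander [1] combined it with Möbius maps and combinatorics on words to treat scalar Kalman filters. Indexability results for two-state bandits with imperfect observations, under parameter restrictions, appear in [4, 6], and reinitialising surveillance bandits are treated in [10].

The closest structural results concern Ross's conjecture that threshold policies are optimal when searching for a target moving between two sites. MacPhee and Jordan [5] proved it when the motion matrix has nonpositive determinant, and in some other cases. Li [3] recently completed the proof. In that model both actions share one motion matrix, so the two belief updates have the same orientation. A reacting target has two unrelated motion matrices, and one update may preserve order while the other reverses it.

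### 1.2 Goals and Contributions

Our goal is to decide indexability for every discounted instance whose transition and misdetection probabilities lie in $(0,1)$. Under this assumption alone, Theorem 9 establishes the following.

1. For **every** $\beta\in(0,1)$, the marginal productivity (MP) index is continuous and strictly increasing. It characterizes the optimal actions at all nonnegative charges, which are the only charges used in the Lagrangian relaxation.
2. With all real charges allowed, the problem is indexable **if and only if** $\beta\le\beta^*$, where $\beta^*$ has the closed form (12). For larger $\beta$, the optimal threshold rule reverses direction below an explicit negative charge.

Neither statement needs the correlation or reaction assumptions of [9]. The main tool is Proposition 2, a threshold theorem for any two positive $2\times2$ matrices with row sums below one and any rewards. It allows unrelated matrices, including determinants of opposite signs. Being a discounted result, it complements the undiscounted theorem of [3, 5].

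We also correct [9, Theorem 14]. Its lower bound on $\beta^*$ is false in general, and PCL-indexability can fail for $\beta<\beta^*$. Its indexability conclusion for $\beta<\beta^*$ therefore needs a different proof, which we supply.

Some ingredients have precedents. Encoding action sequences as matrix products, and comparing the two orders of a pair of actions, are used in [1, 3]. Splitting cases by determinant signs and applying the Cayley–Hamilton identity are familiar from the study of spectrum maximizing products [2].

Section 2 describes the model and Section 3 recalls the indexation approach. Section 4 contains the analysis and the main theorem. Section 5 gives examples, and Section 6 concludes.

## 2 Model Description and MARBP Formulation

There are $N$ sites, each holding one target, and $M\le N$ sensors. We describe one site and omit its label. In each slot the site is searched ($a=1$) or left idle ($a=0$). A search never finds a hidden target. It finds an exposed target with probability $d=1-\alpha$, which earns a reward $R>0$ and ends all activity at the site.

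A target that is not found moves from hidden to exposed with probability $p_a$, and from exposed to hidden with probability $q_a$. Put $\rho_a=1-p_a-q_a$. Rewards are discounted by $\beta$. Throughout, we assume

$$\alpha,\ \beta,\ p_0,\ p_1,\ q_0,\ q_1\in(0,1).\tag{1}$$

Call the target *elusive* if $\rho_0,\rho_1>0$, $p_1<p_0$ and $q_1>q_0$. This is the class described and simulated in [9], although the inequality between $p_0$ and $p_1$ is printed there in reverse.

The state $x$ is the probability that the target, not yet found, is exposed. After an idle slot or an unsuccessful search it becomes, respectively,

$$\phi_0(x)=p_0+\rho_0x,\qquad \phi_1(x)=p_1+\rho_1\frac{\alpha x}{1-dx}.$$

In [9] the state $0$ denotes a captured target. We keep capture as a separate terminal state and let $x=0$ mean "certainly hidden". Since both maps take values in $(0,1)$, this changes nothing for $x>0$.

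### 2.1 Performance Objective

The scheduler searches at most $M$ sites per slot and maximizes expected total discounted rewards minus search costs. A search cost $c\ge0$ only shifts the charge $\lambda$ introduced below, so we take $c=0$.

## 3 MARBP Indexation

### 3.1 Lagrangian Relaxation and Indexability

Relax the sensor constraint to a bound of $M/(1-\beta)$ on the expected discounted number of searches, and attach a multiplier $\lambda\ge0$ to this bound. The problem then splits into single-site problems in which each search is charged $\lambda$. The value $V$ of such a problem, for any real $\lambda$, is the unique bounded solution of $V=\max(T_0V,T_1V)$, where

$$T_0V(x)=\beta V(\phi_0(x)),\qquad T_1V(x)=Rdx-\lambda+\beta(1-dx)V(\phi_1(x)).\tag{2}$$

Write $D(x,\lambda)=T_1V(x)-T_0V(x)$. This function is jointly continuous, and searching is optimal exactly when $D\ge0$.

**Definition 1** ([9, 11]). The single-site problem is *indexable* if there is a function $\lambda^*$ on $(0,1]$, its *Whittle index*, such that for every real $\lambda$, searching is optimal at $x$ if and only if $\lambda^*(x)\ge\lambda$.

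### 3.2 Threshold Policies and the MP Index

The *$z$-threshold policy* searches exactly when $x>z$. Let $f(x,z)$ and $g(x,z)$ be its expected discounted reward and number of searches, starting from $x$. Let $\langle a,z\rangle$ denote the policy that takes action $a$ first and then follows the $z$-threshold policy. The marginal reward, marginal work and MP index are

$$r(x,z)=f(x,\langle1,z\rangle)-f(x,\langle0,z\rangle),\qquad w(x,z)=g(x,\langle1,z\rangle)-g(x,\langle0,z\rangle),$$

$$\lambda^{MP}(x)=r(x,x)/w(x,x).$$

In [9] the problem is called *PCL-indexable* if $w(x,z)>0$ for all $x\in(0,1]$ and all $z$, and $\lambda^{MP}$ is continuous and nondecreasing. We do not use this sufficient condition.

## 4 Indexability Analysis and MP Index Computation

### 4.1 Optimality of Threshold Policies

In this subsection $A_0,A_1$ are arbitrary $2\times2$ matrices with positive entries and row sums at most $\beta<1$, and $b_0,b_1$ are arbitrary affine functions on $[0,1]$. Define $m_a$, $\phi_a$ and the action on functions $F$ by

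$$(1-x,\;x)A_a=m_a(x)\,\big(1-\phi_a(x),\;\phi_a(x)\big),\qquad A_aF=m_a\cdot(F\circ\phi_a),\qquad T_aF=b_a+A_aF.$$

If an affine $F$ is identified with the column $(F(0),F(1))^\top$, then $A_aF$ is the matrix product. Equation (2) is the case

$$A_0=\beta\begin{pmatrix}1-p_0&p_0\\ q_0&1-q_0\end{pmatrix},\quad A_1=\beta\begin{pmatrix}1-p_1&p_1\\ \alpha q_1&\alpha(1-q_1)\end{pmatrix},\quad b_0=0,\quad b_1(x)=Rdx-\lambda.$$

The bounded solution of $V=\max_aT_aV$ is the supremum of the values of all infinite action sequences. These values are uniformly bounded affine functions, so $V$ and $T_aV$ are convex and Lipschitz. Put $D=T_1V-T_0V$, and let $B_a$ be the closed set of states at which action $a$ is optimal.

**Proposition 2.** *Either one action is optimal at every state, or $D$ has exactly one zero in $[0,1]$. In the second case the zero lies in $(0,1)$ and $D$ changes sign there.*

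The proof needs some notation and two preliminary lemmas, after which it splits into three cases.

For a nonempty binary word $u=u_1\cdots u_n$, put $A_u=A_{u_1}\cdots A_{u_n}$ and $T_u=T_{u_1}\cdots T_{u_n}$. Define $m_u$ and $\phi_u$ from $A_u$ as above, so that $\phi_u=\phi_{u_n}\circ\cdots\circ\phi_{u_1}$. The Möbius map $\phi_u$ is strictly increasing, constant or strictly decreasing according to the sign of $\det A_u$.

By the Perron–Frobenius theorem, $A_u$ has eigenvalues $\nu_u,\sigma_u$ with $|\sigma_u|<\nu_u<1$, and there is a positive affine $h_u$ with $A_uh_u=\nu_uh_u$. The left Perron vector gives the unique fixed point $x_u\in(0,1)$ of $\phi_u$, and $\phi_u(x)-x$ has the sign of $x_u-x$. Moreover,

$$m_u(x_u)=\nu_u,\qquad m_u(x)\,(\phi_u(x)-x_u)=\sigma_u\,(x-x_u).\tag{3}$$

In particular, $x_0$ and $x_1$ denote the fixed points of $\phi_0$ and $\phi_1$.

Call $u$ *optimal at $x$* if $V(x)=T_uV(x)$. Equivalently, each letter of $u$ is optimal at the state reached by the preceding letters. Let $L_u$ be the affine fixed point of $T_u$, which is the value of repeating $u$ forever. The function $W_u=V-L_u$ is convex and satisfies

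$$W_u\ge A_uW_u\ge0.\tag{4}$$

The first inequality is an equality exactly where $u$ is optimal.

**Lemma 3.**

(a) *If $\phi_u$ maps a closed interval $J$ into itself and $u$ is optimal at both endpoints, then $V=L_u$ on $J$.*

(b) *If $\det A_u<0$ and $uu$ is optimal at $x$, then $V=L_u$ on the interval between $x$ and $\phi_u(x)$. This interval contains $x_u$.*

(c) *If $V(x)=L_u(x)$, then $uu$ is optimal at $x$.*

*Proof.* (a) The function $W_u/h_u$ is quasiconvex, so it attains its maximum over $J$ at an endpoint $e$. Equality in (4) gives $(W_u/h_u)(e)=\nu_u\,(W_u/h_u)(\phi_u(e))$. Since $\nu_u<1$, the maximum is zero.

(b) By Cayley–Hamilton, $A_u^2=(\operatorname{tr}A_u)A_u+|\det A_u|\,I$. Both coefficients are positive, so $\phi_{uu}(x)$ lies between $x$ and $\phi_u(x)$. The interval between these two points is therefore invariant under $\phi_u$, and (a) applies.

(c) By (4), $W_u(x)=0$ implies both that $u$ is optimal at $x$ and that $W_u(\phi_u(x))=0$. Apply this twice. ∎

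Suppose now that neither action is optimal everywhere. By Lemma 3(a), neither is optimal at both $0$ and $1$. After relabelling the actions, $D(0)<0<D(1)$. Put

$$z=\min B_1,\qquad z'=\max B_0.$$

These are the smallest and largest zeros of $D$, and both lie in $(0,1)$. **For the rest of this subsection we assume $z<z'$ and seek a contradiction.** Reflecting $x\mapsto1-x$ while exchanging the actions preserves this situation. We refer to this operation as *symmetry*.

**Lemma 4.**

(a) *$V$ is not affine on any neighbourhood of $z$ or of $z'$.*

(b) *Both determinants are nonzero. If $\det A_0>0$ then $z'<x_0$, and if $\det A_1>0$ then $x_1<z$.*

(c) *$L_1-L_0$ is strictly increasing, and $T_1L_0(1)>L_0(1)$.*

*Proof.* (a) The convex function $T_1V\le V$ equals $V$ at $z$. If $V$ were affine near $z$, the two would agree near $z$, contrary to $z=\min B_1$. Symmetry gives the claim for $z'$.

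(b) If $\det A_0=0$, then $T_0V$ is affine and equals $V$ at $0$ and $z'$, hence on $[0,z']$. If $\det A_0>0$ and $x_0\le z'$, then Lemma 3(a) gives $V=L_0$ on $[0,z']$. Both conclusions contradict (a). The remaining claims follow by symmetry.

(c) By Lemma 3(c), the convex function $W_0$ has a positive maximum. It is attained at an endpoint, and $W_0(0)=A_0W_0(0)\le\beta\max W_0$. Thus $W_0(1)=\max W_0>W_0(0)$. By symmetry $W_1(0)>W_1(1)$, so the affine function $L_1-L_0=W_0-W_1$ is strictly increasing. Finally,

$$T_1L_0(1)-L_0(1)=W_0(1)-A_1W_0(1)\ge(1-\beta)W_0(1)>0.\qquad∎$$

**Normalization when $\det A_0>0$.** First replace $V$ by $V-L_0$ and $b_a$ by $T_aL_0-L_0$. This leaves $D$ unchanged.

Next put $H=\operatorname{diag}(h_0(0),h_0(1))$, and replace $A_a$ by $H^{-1}A_aH$ and $b_a$ by $H^{-1}b_a$. This divides value functions by $h_0$ and changes the state variable by the increasing bijection $x\mapsto xh_0(1)/h_0(x)$. It preserves eigenvalues, optimal actions, and the properties of being affine, convex or Lipschitz. Hence (3), (4), Lemma 3 and Lemma 4(a,b) remain valid.

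The bound on row sums becomes $A_ah\le\beta h$, where $h=H^{-1}\mathbf 1$ is positive and affine. We now have

$$b_0=0,\qquad b_1(1)>0,\qquad m_0\equiv\nu,\qquad \phi_0(x)=x_0-\rho(x_0-x),\qquad\text{with }\nu,\rho\in(0,1).$$

In these coordinates, **$V$ is nondecreasing and positive**. Indeed, $V=\nu\,V\circ\phi_0$ near $0$, so right derivatives satisfy $V'(0)=\nu\rho V'(\phi_0(0))\ge\nu\rho V'(0)$. Thus $V'(0)\ge0$, and $V$ is nondecreasing by convexity. Since $V\ge0$, Lemma 4(a,b) forces $V(x_0)>0$. Then $V(x)\ge\nu^nV(\phi_0^n(x))>0$ for large $n$.

#### 4.1.1 Case I: $\det A_0>0$ and $\det A_1>0$ (*Both updates preserve order*)

We use the normalization. Here $x_1<z<z'<x_0$, and both maps send $J=[x_1,x_0)$ into itself. The next lemma contradicts $D(z)=D(z')=0$.

**Lemma 5.** *In Case I, $F(x)=D(x)/(x_0-x)$ is strictly increasing on $J$.*

*Proof.* **Step 1: two inequalities.** We have $b_1(x_0)>0$. Otherwise $b_1(1)>0$ would give $b_1\le0$ on $[0,x_0]$. Since this interval is invariant under both maps, $V\le0$ there, which is false.

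We also have $\phi_{01}\le\phi_{10}$ on $J$. The Möbius map $\phi_1$ is convex or concave. If it is convex, then

$$\phi_1(\phi_0(x))\le\rho\phi_1(x)+(1-\rho)\phi_1(x_0)\le\phi_0(\phi_1(x)).$$

If it is concave, then $\phi_1'\le\phi_1'(x_1)=\sigma_1/\nu_1<1$ on $J$. Using $\phi_1(x)\le x$, we get

$$\phi_1(\phi_0(x))\le\phi_1(x)+(1-\rho)(x_0-x)\le\phi_0(\phi_1(x)).$$

**Step 2: exchanging two actions.** Put $E=(T_{10}V-T_{01}V)/(x_0-x)$. For all but countably many $x\in J$, the function $V$ has tangent lines $\ell$ at $\phi_{10}(x)$ and $\tilde\ell$ at $\phi_{01}(x)$. The tangent line of $T_{10}V-T_{01}V$ at $x$ is then $T_{10}\ell-T_{01}\tilde\ell$. Therefore

$$(x_0-x)^2E'(x)=(T_{10}\ell-T_{01}\tilde\ell)(x_0)=(1-\nu)b_1(x_0)+\nu m_1(x_0)\big[\ell(\phi_{10}(x_0))-\tilde\ell(\phi_1(x_0))\big].$$

Since $\phi_{01}(x)\le\phi_{10}(x)\le\phi_{10}(x_0)$, convexity gives $\ell\ge\tilde\ell$ at $\phi_{10}(x_0)$. Also, $\tilde\ell$ is nondecreasing and $\phi_{10}(x_0)\ge\phi_1(x_0)$. The bracket is thus nonnegative, and $E'>0$ almost everywhere.

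**Step 3: a contraction.** From $V=T_0V+D^+=T_1V+D^-$ we obtain $D=T_{10}V-T_{01}V+A_1D^+-A_0D^-$. Dividing by $x_0-x$ gives

$$F=E+k_1\,(F^+\circ\phi_1)-k_0\,(F^-\circ\phi_0),\qquad k_a(x)=\frac{m_a(x)(x_0-\phi_a(x))}{x_0-x}.$$

Here $k_0=\nu\rho$ is constant. The positive function $k_1$ is increasing, because its numerator is affine and positive at $x_0$. All these functions are locally Lipschitz on $J$, so almost everywhere

$$F'\ge E'+k_1\phi_1'\cdot(F'1_{\{F>0\}})\circ\phi_1+k_0\phi_0'\cdot(F'1_{\{F<0\}})\circ\phi_0.\tag{5}$$

Let $\omega(x)=(x_0-x)/h(x)$. The inequality $A_ah\le\beta h$ gives $\omega k_a\le\beta\,\omega\circ\phi_a$. Take negative parts in (5), multiply by $\omega$, integrate, and change variables in the two terms. The sets $\{F>0\}$ and $\{F<0\}$ are disjoint, so

$$\int_J\omega\,(F')^-\le\beta\int_J\omega\,(F')^-.$$

The integral is finite, since $D$ is Lipschitz and $D(x_0)>0$, which makes $F'>0$ almost everywhere near $x_0$. Hence the integral is zero. Now (5) gives $F'\ge E'>0$ almost everywhere. ∎

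#### 4.1.2 Case II: $\det A_0>0>\det A_1$ (*Opposite orientations*)

We again use the normalization. The idea is to compare $V$ with a periodic policy built from the shortest optimal gap between two uses of action 1.

**Lemma 6.** *Case II is incompatible with $z<z'$.*

*Proof.* **Step 1: the periodic policy.** Iterates of $\phi_0$ converge to $x_0>z'$, so some word $10^j1$ is optimal at $z$. Let $n$ be the least $j\ge0$ for which $10^j1$ is optimal at some state. Put

$$u=10^n,\qquad L=L_u,\qquad W=W_u.$$

Then $\det A_u<0$, and by minimality $u$ is optimal at every point of $B_1$. Lemma 3(b) gives

$$x\in B_1\text{ and }\phi_u(x)\in B_1\quad\Longrightarrow\quad V=L\text{ between }x\text{ and }\phi_u(x).\tag{6}$$

By the choice of $n$, such an $x$ exists. Hence $W(x_u)=0$.

If $z'\le x_u$, then $z<z'<\phi_u(z)$, and (6) at $z$ contradicts Lemma 4(a). Thus $x_u<z'<x_0$. Define

$$y_1=\phi_0(z'),\qquad y_2=\phi_u(y_1),\qquad y_3=\phi_0(y_2).$$

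Then $y_2<x_u<z'<y_1$ and $y_1\in B_1$. By (6) and Lemma 4(a), $y_2\notin B_1$. Consequently the word $v=0u0$ is optimal at $z'$, and $\phi_v(z')=y_3$.

**Step 2: a strict inequality.** The line $L$ supports $V$ at the interior point $x_u$. So its slope $s$ is nonnegative and $L(x_0)>0$. The affine function $G=L-T_0L$ has slope $(1-\nu\rho)s\ge0$, and $G(x_0)=(1-\nu)L(x_0)>0$. Thus $G$ is strictly positive to the right of any point where it is nonnegative.

Since $T_uL=L$,

$$L-T_vL=(I+A_{0u})G.$$

The matrix $I+A_{0u}$ has positive entries and determinant $(1+\nu_{0u})(1+\sigma_{0u})>0$. Hence $L-T_vL$ has the sign of $G\circ\chi$ for a strictly increasing map $\chi$. At $x_u$ we have $L=V\ge T_vV\ge T_vL$. It follows that $(L-T_vL)(z')>0$.

As $v$ is optimal at $z'$, we have $W(z')=A_vW(z')-(L-T_vL)(z')$. Together with (4), this yields

$$A_vW(z')>W(z')\ge A_uW(z').\tag{7}$$

**Step 3: the position of $y_3$.** We rule out each of three possibilities.

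*Suppose $y_3>z'$.* Then $0u0u$ is optimal at $z'$. Lemma 3(b), applied to $0u$, shows that $V$ is affine on $[y_2,z']$. The line $L$ supports $V$ at the interior point $x_u$ of this interval, so $V(y_2)=L(y_2)$. Lemma 3(c) gives $y_2\in B_1$, a contradiction.

*Suppose $x_u\le y_3\le z'$.* The nonnegative quasiconvex function $W/h_v$ vanishes at $x_u$, so it is no larger at $y_3$ than at $z'$. Thus

$$A_vW(z')=\nu_vh_v(z')\,(W/h_v)(y_3)\le W(z'),$$

contrary to (7).

*Suppose $y_3<x_u$.* Put $\tau=x_0-x_u$ and $\sigma=-\sigma_u$. For $0\le t\le\tau$ let $\mu(t)=m_u(x_0-t)$ and $\psi(t)=x_0-\phi_u(x_0-t)$. By (3),

$$\psi(t)=\tau+\sigma\frac{\tau-t}{\mu(t)},\qquad 0<\sigma<\mu(\tau).$$

Since $\mu$ is positive and affine, $t/\mu(t)$ is increasing. Therefore

$$(t\psi(t))'\ge\tau-\frac{\sigma t}{\mu(t)}\ge\tau-\frac{\sigma\tau}{\mu(\tau)}>0.$$

Now fix $t=x_0-z'\in(0,\tau)$. We obtain $\rho\psi(\rho t)<\psi(t)$, which says that $\phi_u(z')<y_3$. We claim that

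$$\mu(\rho t)\,(x_u-y_3)\le\mu(t)\,(x_u-\phi_u(z'))=\sigma(\tau-t).\tag{8}$$

This is immediate if $\mu$ is nondecreasing. Otherwise $\mu(\rho t)\ge\mu(\tau)>\sigma$, and the left side of (8) equals

$$\rho\sigma(\tau-\rho t)-(1-\rho)\tau\mu(\rho t)\le\sigma\big[(2\rho-1)\tau-\rho^2t\big]\le\sigma\rho^2(\tau-t).$$

So (8) holds. Convexity of $W$, together with $W(x_u)=0$, now gives

$$A_vW(z')=\nu^2\mu(\rho t)W(y_3)\le\mu(\rho t)\frac{x_u-y_3}{x_u-\phi_u(z')}\,W(\phi_u(z'))\le A_uW(z').$$

This again contradicts (7). ∎

#### 4.1.3 Case III: $\det A_0<0$ and $\det A_1<0$ (*Both updates reverse order*)

Here we keep the original coordinates.

**Lemma 7.** *In Case III, $x_0>z$. Moreover, either $V(z')=L_0(z')$ or $x_1\ge z'$.*

*Proof.* Suppose first that $V(z')=L_0(z')$. By Lemma 3(c,b), $\phi_0(z')\in B_0$ and $V$ is affine on $[\phi_0(z'),z']$. Lemma 4(a) gives $\phi_0(z')\ge z$.

Suppose instead that $V(z')\ne L_0(z')$. By Lemma 3(b), $00$ is not optimal at $z'$, so $01$ is. We have $\phi_0(0)>z'$, since otherwise Lemma 3(a) would make $V$ affine on $[0,z']$. Thus $01$ is also optimal at $0$. The same argument, applied to the increasing map $\phi_{01}$, gives $\phi_{01}(z')>z'$.

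Hence $11$ is optimal at $\phi_0(z')$. By Lemma 3(b), $V$ is affine between $\phi_0(z')$ and $\phi_{01}(z')$, and this interval contains $x_1$. By Lemma 4(a) it lies in $[z',1]$. So $x_1\ge z'$ and $\phi_0(z')\ge z'$.

In both situations $\phi_0(z)>\phi_0(z')\ge z$, and therefore $x_0>z$. ∎

*Proof of Proposition 2.* In Case III, symmetry turns Lemma 7 into the statement that $x_1<z'$, and that either $V(z)=L_1(z)$ or $x_0\le z$. Combining the two statements gives $V(z)=L_1(z)$ and $V(z')=L_0(z')$. Then $(L_1-L_0)(z)\ge0\ge(L_1-L_0)(z')$, contrary to Lemma 4(c).

Lemmas 5 and 6 exclude Cases I and II. The case $\det A_0<0<\det A_1$ follows from Case II by symmetry, and Lemma 4(b) excludes zero determinants. Hence $z=z'$. ∎

### 4.2 Verification of Indexability

We return to the hunting model (2). The next lemma will show that a threshold in $(0,1)$ cannot be optimal at two different charges.

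**Lemma 8.** *For $z\in(0,1)$, the numbers $r(z,z)$ and $w(z,z)$ are not both zero.*

*Proof.* Suppose both vanish. Keep $b_0=0$, let $b_1=b$ be any affine function, and let $G$ be the resulting value of the $z$-threshold policy. The functions $Rdx$ and $1$ span the affine functions, so by linearity $T_1G(z)=T_0G(z)$. Write $a(y)=1_{\{y>z\}}$.

First, $G$ is continuous. For $y$ near $x$ we have

$$G(y)-G(x)=T_{a(y)}G(y)-T_{a(y)}G(x),$$

even when $x=z$. So the bounded function $o(x)=\limsup_{y\to x}|G(y)-G(x)|$ satisfies $\sup o\le\beta\sup o$, and must vanish.

Let $\ell_y$ be the affine value of the action sequence that the policy generates from $y$ while the target is not found. Then $G(y)=\ell_y(y)$, and $\ell_y=T_a\ell_{\phi_a(y)}$ with $a=a(y)$. For each $k$ there is a finite set $Z_k\subset(0,1)$ such that the first $k$ actions are constant on each component of $(0,1)\setminus Z_k$. By discounting, the one-sided limits $\ell_{x+}$ and $\ell_{x-}$ therefore exist for $x\in(0,1)$. Put $j_x=\ell_{x+}-\ell_{x-}$.

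By continuity of $G$, the affine function $j_z$ vanishes at $z$, so it lies in a fixed one-dimensional space. It depends linearly on $b$, which ranges over a two-dimensional space. Choose $b\ne0$ with $j_z=0$.

For $x\ne z$ and $a=a(x)$, we have $j_x=\pm A_aj_{\phi_a(x)}$, or $j_x=0$ if $\phi_a$ is constant. In the supremum norm this gives $\sup\|j_x\|\le\beta\sup\|j_x\|$, so all $j_x$ vanish. The common limit $\bar\ell_x=\ell_{x\pm}$ is thus continuous on $(0,1)$.

We show that $\bar\ell_x$ is constant. Measure distances between states in the coordinate $\log(x/(1-x))$. In this coordinate the derivative of $\phi_a$ is a difference of two numbers in $(0,1)$, so $\phi_a$ is nonexpansive. Choose $k$ with $2\beta^k<1$, and $\varepsilon>0$ smaller than the distance between any two distinct points of $Z_k$. Let $\Omega$ be the supremum of $\|\bar\ell_x-\bar\ell_y\|$ over pairs at distance at most $\varepsilon$.

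The interval between such a pair splits into at most two pieces, inside each of which the first $k$ actions form a fixed word $u$. If $s,t$ are the endpoints of a piece, then

$$\bar\ell_s-\bar\ell_t=A_u\big(\bar\ell_{\phi_u(s)}-\bar\ell_{\phi_u(t)}\big).$$

Thus $\Omega\le2\beta^k\Omega$, so $\Omega=0$ and $G$ is affine.

Finally, $G=A_0G$ on $(0,z)$, hence everywhere, which forces $G=0$. Then $G=b+A_1G$ on $(z,1)$ forces $b=0$, a contradiction. ∎

We next determine when it is optimal always to search. Put

$$\kappa=p_1+\alpha q_1,\qquad\gamma=R(1-\beta)/\beta,\qquad\Delta=\det(I-A_1)>0.$$

The discounted number of searches under that policy is $\bar g=(I-A_1)^{-1}\mathbf 1$, that is,

$$\bar g(x)=\frac{1-\beta+\beta\kappa+\beta d(1-x)}{\Delta}.$$

Its marginal work $\bar w=\bar g-\beta\,\bar g\circ\phi_0$ is

$$\bar w(x)=\frac{(1-\beta)(1-\beta+\beta\kappa)-\beta^2dq_0+\beta d(1-\beta\rho_0)(1-x)}{\Delta}.\tag{9}$$

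This function is strictly decreasing, and $\bar w(0)\ge(1-\beta)\bar g(0)>0$.

The operator $T_1$ sends the constant $R/\beta$ to the constant $R/\beta-(\lambda+\gamma)$. Hence $L_1=R/\beta-(\lambda+\gamma)\bar g$, and

$$L_1-T_0L_1=\gamma-(\lambda+\gamma)\bar w.\tag{10}$$

Searching is optimal everywhere exactly when (10) is nonnegative on $[0,1]$, and then (10) equals $D$. This happens exactly when $\lambda_-\le\lambda\le\lambda_+$, where

$$\lambda_+=\frac{\gamma}{\bar w(0)}-\gamma,\qquad\lambda_-=\begin{cases}\gamma/\bar w(1)-\gamma,&\bar w(1)<0,\\-\infty,&\bar w(1)\ge0.\end{cases}\tag{11}$$

Note that $\lambda_-<-\gamma<\lambda_+$. With $\delta=(1-\beta)/\beta$, the condition $\bar w(1)\ge0$ reads $\delta(\delta+\kappa)\ge dq_0$. It is therefore equivalent to $\beta\le\beta^*$, where

$$\boxed{\ \beta^*=\frac{2}{2-\kappa+\sqrt{\kappa^2+4(1-\alpha)q_0}}\ }\tag{12}$$

This is the root of equation (22) of [9] at $x=1$.

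**Theorem 9.** *Assume (1), and let $\lambda_-<0$ and $\beta^*$ be given by (11) and (12).*

(i) *We have $w(x,x)>0$ for all $x\in(0,1]$, and $\lambda^{MP}$ is continuous and strictly increasing on $(0,1]$.*

(ii) *For every $\lambda>\lambda_-$, and in particular for every $\lambda\ge0$,*

$$\operatorname{sign}D(x,\lambda)=\operatorname{sign}\big(\lambda^{MP}(x)-\lambda\big),\qquad x\in(0,1].\tag{13}$$

(iii) *The single-site problem is indexable if and only if $\beta\le\beta^*$, and its Whittle index is then $\lambda^{MP}$. If $\beta>\beta^*$ and $\lambda<\lambda_-$, there is a point of $(0,1)$ below which only searching is optimal and above which only idling is optimal.*

(iv) *If the target is elusive, then for every $\beta\in(0,1)$, identity (13) holds at all real charges on the invariant interval $0<x\le x_0=p_0/(p_0+q_0)$.*

*Proof.* **Parts (i) and (ii).** Idling is optimal everywhere exactly when $\lambda\ge Rd$, and then $D(x,\lambda)=Rdx-\lambda$. In particular $D(0,\lambda)<0$ for these charges, so $\lambda_+<Rd$.

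For $\lambda_+<\lambda<Rd$, Proposition 2 gives a unique zero $z(\lambda)\in(0,1)$ of $D(\cdot,\lambda)$. On this range $D(0,\lambda)$ never vanishes, so it is negative by continuity at $Rd$. Hence $D(x,\lambda)$ has the sign of $x-z(\lambda)$. The explicit formulas for $D$ show that this also holds at the two end charges, with $z(\lambda_+)=0$ and $z(Rd)=1$. The map $z:[\lambda_+,Rd]\to[0,1]$ has a closed graph, so it is continuous.

If $z(\lambda)=x\in(0,1)$, the $x$-threshold policy is optimal, and so

$$0=D(x,\lambda)=r(x,x)-\lambda w(x,x).$$

Lemma 8 implies that $w(x,x)\ne0$ and $\lambda=\lambda^{MP}(x)$. Thus $z(\cdot)$ is injective, and is therefore an increasing homeomorphism. Its inverse is $\lambda^{MP}$ on $(0,1)$. This also holds at $1$, where $w(1,1)=1$ and $r(1,1)=Rd$.

We have proved continuity, strict monotonicity, and (13) for $\lambda\in[\lambda_+,Rd]$. For $\lambda_-<\lambda<\lambda_+$, formula (10) gives $D>0$ everywhere. For $\lambda>Rd$ we have $D<0$ everywhere. So (13) holds for all $\lambda>\lambda_-$.

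It remains to find the sign of $w(x,x)$ for $x<1$. The quantity $T_aV(x)$ is convex in $\lambda$, and $-g(x,\langle a,y\rangle)$ is a subgradient of it at $\lambda=\lambda^{MP}(y)$. As $y\downarrow x$, the actions generated from $x$ by $\langle a,y\rangle$ eventually agree with those of $\langle a,x\rangle$ over any fixed horizon. So the right derivative of $T_aV(x)$ at $\lambda^{MP}(x)$ is $-g(x,\langle a,x\rangle)$. That of $D(x,\cdot)$ is therefore $-w(x,x)$, and (13) makes it nonpositive. Since $w(x,x)\neq0$, we get $w(x,x)>0$.

**Part (iii).** If $\beta\le\beta^*$, then $\lambda_-=-\infty$, and (ii) gives indexability.

Let $\beta>\beta^*$. For $\lambda<\lambda_-$ neither action is optimal everywhere, so Proposition 2 gives a single sign change and $D(0,\lambda)\ne0$. By (10), $D(0,\lambda_-)>0$. Continuity then gives $D(0,\lambda)>0>D(1,\lambda)$ for all $\lambda<\lambda_-$, which is the reversed rule. At $x=1$, searching is optimal at charge $0$ but not at these smaller charges. Hence no index exists.

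**Part (iv).** For an elusive target, $\phi_0$ is increasing and $\phi_1(x)\le p_1+\rho_1x<\phi_0(x)$. So $[0,x_0]$ is invariant under both maps. On this interval,

$$\bar w\ge\bar w(x_0)=(1-\beta)\bar g(x_0)>0.$$

For $\lambda\le-\gamma$, (10) is therefore positive there. Hence $L_1$ solves the Bellman equation on $[0,x_0]$, and $D>0$ on it. Also $\lambda^{MP}\ge\lambda_+>\lambda$, so (13) holds. Larger charges are covered by (ii). ∎

### 4.3 Index and Performance Bound Computation

For an elusive target the index has a closed form outside $(x_1,x_0)$:

$$\lambda^{MP}(x)=\begin{cases}\gamma/\bar w(x)-\gamma,&0<x\le x_1,\\ Rdx,&x_0\le x\le1.\end{cases}$$

For $x<x_1$, the $x$-threshold policy searches in every slot after either initial action. The first formula then follows from (10), and extends to $x_1$ by continuity. It replaces the infinite series (24) of [9]. For $x\ge x_0$, the policy never searches after the initial action, which gives the second formula, already noted in [9].

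By Theorem 9(ii), for any targets satisfying (1), every single-site problem in the Lagrangian relaxation is solved by searching when $\lambda^{MP}(x)>\lambda$. The Lagrangian upper bound for $N$ sites can thus be evaluated with threshold policies at every $\beta\in(0,1)$.

## 5 Numerical Examples

### 5.1 The Critical Discount Factor

For the instance in [9, Section 5.1], formula (12) gives $\beta^*\approx0.843$. This agrees with the loss of positive marginal work reported there for grid values of $\beta$ above $0.8$.

Theorem 14 of [9] asserts that $\beta^*>1/(2-d(1-x_1))$. Consider the elusive target with

$$\alpha=0.01,\quad p_0=0.5,\quad q_0=0.25,\quad p_1=0.01,\quad q_1=0.5.$$

Since $\phi_1(0.02)<0.02$, we have $x_1<0.02$, and the asserted bound exceeds $0.97$. But (12) gives $\beta^*\approx0.671$. At $\beta=0.9$, for example, the problem is not indexable in the sense of Definition 1.

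The best bound independent of the parameters is $\beta^*>1/2$. It holds because the positive root of $\delta(\delta+\kappa)=dq_0$ is less than $1$. It is approached by elusive targets with $\alpha\to0$ and $q_0\to1$.

### 5.2 Indexability without PCL-indexability

Consider the elusive target with

$$\alpha=0.5,\quad p_0=0.99,\quad q_0=0.005,\quad p_1=0.01,\quad q_1=0.98,$$

and let $\beta=0.99$. Here $\beta^*\approx0.995$, so the problem is indexable. The range of $\phi_0$ is $Y=[0.99,0.995]$, and the increasing map $\phi_1$ has range $[0.01,0.02]$.

Take $z=\phi_1(0.9)$. From any $y\in Y$, the $z$-threshold policy searches twice, idles once, and returns to some $y'\in Y$, unless the target is found. Thus

$$g(y,z)=1+\beta(1-y/2)+\beta^3(1-y/2)(1-\phi_1(y)/2)\,g(y',z).$$

The first two terms sum to a number in $[1.497,1.5]$, and the coefficient of $g(y',z)$ lies in $[0.482,0.488]$. Hence $2.88\le g(\cdot,z)\le2.93$ on $Y$.

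An unsuccessful search at $0.9$ leads to $z$, where the policy idles. Therefore

$$w(0.9,z)\le1+0.55\,\beta^2\cdot2.93-\beta\cdot2.88<-0.27.$$

So the problem is not PCL-indexable, although $\beta<\beta^*$.

## 6 Concluding Remarks

For two-state targets satisfying (1), one quadratic inequality decides indexability. Any failure of indexability occurs at negative charges, where a searcher paid for each look may prefer to delay the capture. At the nonnegative charges used for scheduling, the MP index describes the optimal single-site policy for every discount factor in $(0,1)$, however the target reacts. We have not treated boundary values of the probabilities or the undiscounted criterion, and we make no claim that the index policy is optimal for several sites.
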